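\documentclass[10pt]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{Ran}
\DeclareMathOperator{\risk}{Risk}
\DeclareMathOperator{\mm}{Minimax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Convexity in Learning\\ Multiple Tasks and their Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to share information among tasks is to describe their relations by the matrix of a separable kernel, and to learn this matrix under a convex penalty. We determine what this approach can achieve for least squares and kernels with polynomially decaying spectrum. We prove that every convex penalty has the same worst-case risk on a family of structures as on its convex hull, up to a logarithmic factor and a parametric term. To the same accuracy, the best possible penalty attains the minimax risk of the hull. For low-rank structures we find the best rate of any convex kernel regularizer, up to constants. In particular, let arbitrarily many tasks be multiples of one function of smoothness $s$, with $n$ examples each. The best rate is then $n^{-(2s+1)/(2s+2)}$, that of a single task of smoothness $s+\frac12$, although the minimax rate is $1/n$. A convex problem with non-separable kernels closes the gap.
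\end{abstract}

\section{Introduction}

The purpose of multi-task learning is to get by with fewer labels: when several problems are related, each can borrow the examples of the others. The relations are rarely known in advance, and many methods learn them along with the predictors \cite{aep,jbv,zy,dinuzzo}. Ciliberto, Mroueh, Poggio and Rosasco \cite{cmpr} brought these methods into one framework. The structure is the matrix $A$ of a separable kernel $k(x,x')A$, and prior knowledge about $A$ is expressed by an arbitrary convex penalty $F$. They showed that the joint problem has a convex formulation, gave a convergent algorithm, and left the limitations of separable kernels for future work. This raises three statistical questions. How much does learning the structure reduce the error? Is it as good as knowing the structure? Which penalty should be used?

We answer these questions for least squares and kernels whose eigenvalues decay like $i^{-2s}$, with $s>1/2$. Our main result is a \emph{convex hull principle} (Theorem~\ref{thm:hull}): no convex penalty performs appreciably better on a family of structures than on the convex hull of that family. With a matching upper bound, this characterizes the power of the framework for every bounded family. Families of interest, such as low-rank or clustered structures, are far from convex, and the loss can be polynomial.

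For low-rank structures we compute the loss up to constants (Theorem~\ref{thm:rank}). The lower bound covers every convex regularizer that depends on the tasks through their inner products, and it survives data-driven selection among exponentially many regularizers. When the tasks are multiples of one function and their number is large, the risks per task are
\[
\underbrace{n^{-2s/(2s+1)}}_{\text{tasks learned separately}}
\quad\gg\quad
\underbrace{n^{-(2s+1)/(2s+2)}}_{\text{best convex penalty}}
\quad\gg\quad
\underbrace{n^{-1}}_{\text{minimax}} .
\]
For Sobolev kernels in one variable, \emph{any number of related tasks is therefore worth at most half a derivative}. The obstacle is the combination of convexity and separability, since a convex problem with a non-separable kernel attains the minimax rate (Proposition~\ref{prop:bands}). To our knowledge, no lower bound valid for all penalties of the framework was known beyond the minimax bound.

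Sec.~\ref{sec:back} describes the model and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:prev} applies them to existing methods and compares them with earlier analyses. All proofs are in the appendix.

\paragraph{Notation.}
$S_+^T$ is the cone of positive semidefinite $T\times T$ matrices and $A^\dagger$ is the pseudoinverse of $A$. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Frobenius inner product and norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_*$ for the trace norm. $W_i$ is the $i$-th row of $W$, and $W_J$ is the submatrix with rows in $J$. Positive constants $c,C,n_0$ may change from line to line. They depend only on the numbers $\alpha$ and $c_0$ in~\eqref{eq:decay}, and so do the constants in $\asymp$.

\section{Background}\label{sec:back}

We observe $T$ tasks at fixed inputs $x_1,\dots,x_n$, with $n\ge2$. The outputs are $y_{it}=f_t(x_i)+\varepsilon_{it}$, where the $\varepsilon_{it}$ are independent standard Gaussians. Tasks with different inputs are considered in Sec.~\ref{sec:inputs}. Let $k$ be a scalar kernel with reproducing kernel Hilbert space $\mathcal H$ and kernel matrix $K$. We assume that the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $K/n$ satisfy
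\begin{equation}\label{eq:decay}
c_0^{-1}i^{-\alpha}\le\mu_i\le c_0\,i^{-\alpha},\qquad \alpha=2s>1 .
\end{equation}
The periodic Sobolev kernel of order $s$ on a regular grid is an example.

\subsection{Convex Learning of a Separable Kernel}

A \emph{penalty} is a proper, convex, lower semicontinuous and coercive function $F:S_+^T\to[0,\infty]$. For least squares, the convex problem of \cite{cmpr} is
\begin{equation}\label{eq:R}\tag{$\mathcal R$}
\underset{\ran(C^\top KC)\subseteq\ran(A)}{\text{minimize}}\ \ \frac1{2n}|y-KC|^2+\frac12\tr(A^\dagger C^\top KC)+F(A)
\end{equation}
over coefficients $C\in\R^{n\times T}$ and structures $A\in S_+^T$. Regularization parameters can be absorbed in $F$ by rescaling $A$.

We work in the eigenbasis of $K$. Write $K/n=\Psi D^2\Psi^\top$, with $\Psi$ orthogonal and $D=\mathrm{diag}(\sqrt{\mu_i})$. Put $W=\Psi^\top K^{1/2}C$ and $Y=\Psi^\top y/\sqrt n$. Then $W^\top W$ is the matrix of inner products of the predictors in $\mathcal H$. The data satisfy
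\[
Y=DW^*+Z ,
\]
where $W^*$ represents the true tasks and $Z$ has independent $N(0,1/n)$ entries. We think of the row index as a frequency.

Let $|W|_A^2=\tr(WA^\dagger W^\top)$ if $\ran(W^\top)\subseteq\ran(A)$, and $|W|_A=\infty$ otherwise. Problem~\eqref{eq:R} becomes
\begin{equation}\label{eq:est}
\hW=\argmin_{W\in\R^{n\times T}}\ \tfrac12|Y-DW|^2+\Omega(W)
\end{equation}
with the regularizer
\[
\Omega_F(W)=\min_{A\in S_+^T}\ \tfrac12|W|_A^2+F(A).
\]
Since $|W|_A^2$ is jointly convex in $(W,A)$, $\Omega_F$ belongs to the following larger class.

\begin{definition}
A \emph{convex kernel regularizer} is a proper, convex, lower semicontinuous $\Omega:\R^{n\times T}\to[0,\infty]$ such that $\Omega(OW)=\Omega(W)$ for every orthogonal $O$. Equivalently, $\Omega$ depends on $W$ only through $W^\top W$.
\end{definition}

Among differentiable convex regularizers in high enough dimension, this invariance characterizes those that admit a representer theorem \cite{amp}.

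\subsection{Families of Structures}

The unit ball of the space with kernel $kA$ corresponds to $B_A=\{W:|W|_A\le1\}$. A \emph{family} is a nonempty compact set $\A\subseteq\{A:0\preceq A\preceq T\,I\}$, and we put $B(\A)=\bigcup_{A\in\A}B_A$. The normalization gives $|W|^2\le T$ on $B(\A)$, so the squared norms of the tasks are at most one on average.

Let $e(W^*)=D(\hW-W^*)$ be the error of~\eqref{eq:est}. Then $|e(W^*)|^2/T$ is the mean squared error over tasks and inputs, and we define
\[
\risk(\Omega,\A)=\sup_{W^*\in B(\A)}\frac1T\,\E|e(W^*)|^2 .
\]
The infimum of the same quantity over all estimators is $\mm(\A)$. Regularizers may depend on $n$, $T$, $K$ and $\A$.

\section{What Convex Penalties Can Learn}\label{sec:main}

\subsection{A Convex Hull Principle}

Our first result says that the structures on which a given penalty performs well form, in effect, a convex set.

\begin{theorem}\label{thm:hull}
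For every penalty $F$ and every family $\A$,
\[
\risk(\Omega_F,\conv\A)\le C\log n\,\Big(\risk(\Omega_F,\A)+\frac1n\Big).
\]
\end{theorem}

The constant does not depend on $T$, $F$ or $\A$, and $1/n$ is the cost of one parameter per task. Convex estimators do not behave like this in general. Soft thresholding, for instance, is far more accurate on the vertices of a large $\ell_1$ ball than on the whole ball.

The intuition is that $\Omega_F$ cannot see frequencies. It charges the same for a rough function and for a smooth function of equal norm in $\mathcal H$, although the second is much larger on the data. To recover the rough one, the charge must be small. By convexity it is then small on all mixtures of such signals, and the estimator treats these mixtures as plausible.

The next result is a converse. On a convex family, the most direct choice of penalty is optimal.

\begin{theorem}\label{thm:opt}
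For every convex family $\A$ there is $\kappa>0$ such that the indicator function $F$ of $\kappa\A$ satisfies $\risk(\Omega_F,\A)\le C(\mm(\A)+1/n)$.
\end{theorem}

Applying Theorem~\ref{thm:opt} to $\conv\A$ and combining it with Theorem~\ref{thm:hull} gives a characterization.

\begin{corollary}
For every family $\A$,
\[
\frac{c}{\log n}\Big(\mm(\conv\A)+\frac1n\Big)\le\inf_F\risk(\Omega_F,\A)+\frac1n\le C\Big(\mm(\conv\A)+\frac1n\Big).
\]
\end{corollary}

\subsection{Low-Rank Structures: Half a Derivative}

Let $\A_r$ consist of the matrices $TP$, where $P$ is an orthogonal projection of rank $r$. Then $B(\A_r)=\{W:\operatorname{rank}W\le r,\ |W|^2\le T\}$, so the tasks are combinations of $r$ unknown functions. Put
\[
m_*=\min\Big\{n^{\frac1{\alpha+1}},\ \Big(\frac{rn}T\Big)^{\frac1{\alpha+1}}+(rn)^{\frac1{\alpha+2}}\Big\}.
\]

\begin{theorem}\label{thm:rank}
Let $n\ge n_0$, $T\ge4$ and $1\le r\le T$.
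\begin{itemize}
\item[(a)] \textbf{Lower bound.} Let $\Omega_1,\dots,\Omega_M$ be convex kernel regularizers, with errors $e^1,\dots,e^M$ and $\log M\le cT$. There is $W^*\in B(\A_r)$ such that
\[
\frac1T\,\E\min_{l\le M}|e^l(W^*)|^2\ge c\,\frac{m_*}n .
\]
\item[(b)] \textbf{Upper bound.} For a suitable $\kappa$, the indicator function $F$ of $\{\tr A\le\kappa\}$ satisfies $\risk(\Omega_F,\A_r)\le Cm_*/n$.
\end{itemize}
\end{theorem}

The minimum in (a) is inside the expectation. The bound therefore applies to any rule that picks one of the $M$ solutions after seeing the data, and even to an oracle that knows $W^*$.

For $r=1$, the best risk of a convex kernel regularizer is of order
\[
\big(n\,T^{1/(2s)}\big)^{-\frac{2s}{2s+1}}\quad\text{if }T\le n^{\frac1{2s+2}},
\qquad\qquad
n^{-\frac{2s+1}{2s+2}}\quad\text{if }T\ge n^{\frac1{2s+2}} .
\]
Knowing the structure multiplies the sample size by $T$. Learning it in this way multiplies the sample size only by $T^{1/(2s)}$, and beyond $n^{1/(2s+2)}$ tasks the rate no longer improves.

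\subsubsection{Tasks with Different Inputs}\label{sec:inputs}

The saturation is not caused by the shared inputs. Suppose that $(\sqrt{\mu_i}\varphi_i)_{i\ge1}$ is an orthonormal basis of $\mathcal H$, where the $\varphi_i$ are orthonormal in $L^2(P)$ and the nonincreasing $\mu_i$ satisfy~\eqref{eq:decay}. Let task $t$ have its own $n$ inputs, with empirical inner product $\ip{\cdot}{\cdot}_t$ and norm $\|\cdot\|_t$. Assume that
\begin{equation}\label{eq:design}
\tfrac12\|g\|_{L^2}^2\le\|g\|_t^2\le2\|g\|_{L^2}^2
\quad\text{for all $t$ and all } g\in\operatorname{span}\{\varphi_i:i\le n^{2/3}\}.
\end{equation}
For uniformly bounded $\varphi_i$ and inputs drawn independently from $P$, the matrix Chernoff bound gives~\eqref{eq:design} with high probability when $\log T\le cn^{1/3}$, with $c$ depending on the uniform bound.

\begin{theorem}\label{thm:inputs}
Let $\Omega:\mathcal H^T\to[0,\infty]$ be proper, convex, lower semicontinuous, and unchanged when one orthogonal map of $\mathcal H$ is applied to all tasks. Let $\hat f$ be a measurable minimizer of $\frac12\sum_t\|y_t-g_t\|_t^2+\Omega(g)$. If $n\ge n_0$ and~\eqref{eq:design} holds, there are $f\in\mathcal H$ of norm one and tasks $f_t\in\{f,-f\}$ such that
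\[
\frac1T\sum_{t=1}^T\E\big(\|\hat f_t-f_t\|_t^2+\|\hat f_t-f_t\|_{L^2}^2\big)\ge c\,n^{-\frac{2s+1}{2s+2}} .
\]
\end{theorem}

\subsection{A Convex Problem with Non-Separable Kernels}

We return to shared inputs and let the structure depend on the frequency. Split $\{1,\dots,n\}$ into the bands $I_0=[1,T]$ and $I_b=(2^{b-1}T,2^bT]$ for $b\ge1$. Let $\psi_i\in\mathcal H$ interpolate $\sqrt n$ times the $i$-th eigenvector of $K$, and consider
\[
\Gamma(x,x')=\sum_b\sum_{i\in I_b}\psi_i(x)\psi_i(x')\,A_b .
\]
In the variable $X=DW$, learning this kernel with trace penalties is the jointly convex problem
\begin{equation}\label{eq:N}\tag{$\mathcal N$}
\underset{X\in\R^{n\times T},\,A_b\in S_+^T}{\text{minimize}}\ \ \frac12|Y-X|^2+\frac12\sum_b\big(|X_{I_b}|_{A_b}^2+\lambda_b^2\tr A_b\big),
\qquad\lambda_b=3\sqrt{2^bT/n}.
\end{equation}
Its solution $\widehat X$ soft-thresholds the singular values of each $Y_{I_b}$ at $\lambda_b$.

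\begin{proposition}\label{prop:bands}
Let $A$ have eigenvalues $a_t$, and let $W^*\in B_A$. For $\rho>0$ put $N(\rho)=\#\{(i,t):\mu_ia_t>\rho\}$ and $r(\rho)=\#\{t:\mu_1a_t>\rho\}$. Then
\[
\E|\widehat X-DW^*|^2\le C\inf_{\rho>0}\Big(\rho+\frac{N(\rho)}n+\frac{T\,r(\rho)+1}n\Big).
\]
In particular, the risk per task on $\A_r$ is at most $C\big((\frac r{nT})^{\alpha/(\alpha+1)}+\frac rn\big)$. This is the minimax rate when $r\le n^{1/(\alpha+1)}$.
\end{proposition}

The first two terms give the minimax rate when $A$ is known \cite{dlm}. The third pays for estimating its leading eigenvectors.

\section{Earlier Work: Consequences and Comparison}\label{sec:prev}

\paragraph{Spectral Penalties.}
Multi-task feature learning \cite{aep} and relationship learning \cite{zy} constrain a trace, and output kernel learning \cite{dinuzzo} penalizes the Frobenius norm. Upper bounds for trace and Schatten norms are given in \cite{mp,yousefi,bkf}. The closest is the local Rademacher analysis of Yousefi et al.\ \cite{yousefi}, which exhibits a trade-off between the rates in $n$ and in $T$. Theorem~\ref{thm:rank}(b) is a bound of this type. The lower bounds in \cite{yousefi} concern the complexity of a given norm ball. They leave open whether a method does better on low-rank targets inside the ball, as the trace norm does in well-conditioned linear regression \cite{bsw}, and whether another penalty does better. Theorem~\ref{thm:rank}(a) excludes both in the worst case.

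\paragraph{Clustered and Sparse Structures.}
The cluster penalty of \cite{jbv} and the entrywise penalty of \cite{crv} give convex kernel regularizers. The tasks in Theorem~\ref{thm:inputs} form two exact clusters. No tighter convex relaxation within this class can therefore avoid the saturation.

\paragraph{Double and Non-Convex Penalties.}
Sparse additive models are estimated optimally by combining two norms \cite{ky,rwy}. Koltchinskii and Rangel \cite{kr} obtained minimax rates for smooth low-rank matrices, and analyzed an estimator that combines a nuclear norm and a Sobolev norm. Problem~\eqref{eq:N} follows this idea, and its analysis is the standard one for singular value thresholding \cite{bsw}. Solnon, Arlot and Bach \cite{sab} select the matrix of a separable kernel by a non-convex criterion, and remark that the trace norm does not lead to an oracle inequality. Our lower bounds show that some departure of these kinds is necessary.

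\paragraph{Lower Bounds for Classes of Estimators.}
The risk of a linear estimator is a convex function of the signal, so it does not distinguish a set from its hull \cite{dlm}. Theorem~\ref{thm:hull} is an analogue for nonlinear estimators, to which that argument does not apply. Lower bounds over whole classes of penalties are known for sparse regression with coordinate-separable penalties and adversarial designs \cite{zwj}, and for convex penalties with Gaussian designs in the proportional regime \cite{cm}. The proof of Theorem~\ref{thm:opt} uses the classical link between least squares, local Gaussian width and entropy \cite{bm,chatterjee}. Its specific point is that the required regularity holds for every convex family.

\section{Conclusions}

Convex learning of a separable kernel is governed by the convex hull of the possible structures. For tasks that share one function, this limits the benefit to half a derivative, and non-separable kernels remove the limit at no cost in convexity.

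Our results assume the square loss, Gaussian noise and polynomial decay. We do not know whether the logarithm in Theorem~\ref{thm:hull} is necessary. For tasks with different inputs we have proved only the saturation bound, and only for the sum of the empirical and population errors. A hull principle for that setting remains open.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\section*{Appendix}

\section*{Standard Facts}

\begin{enumerate}
\item[(F1)] The map $Y\mapsto X=D\hW$ is a proximal map, so $|X-X'|^2\le\ip{Y-Y'}{X-X'}\le|Y-Y'|^2$. Moreover $D(Y-X)\in\partial\Omega(\hW)$, and the objective in~\eqref{eq:est} at any $W$ exceeds its minimum by at least $\frac12|D(W-\hW)|^2$.

\item[(F2)] If $g$ is a $1$-Lipschitz function of $Z$, then $g-\E g$ is sub-Gaussian with variance proxy $1/n$ \cite{blm}. For $N$ such functions, $\E\max_l(g_l-\E g_l)\le\sqrt{2\log N/n}$ and $\E\max_l(g_l-\E g_l)^2\le C\log(2N)/n$. By (F1), this applies to $\pm|e(W^*)|$.

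\item[(F3)] A standard Gaussian $\ell\times q$ matrix with $\ell\le q$ has $\E\sigma_{\min}\ge\sqrt q-\sqrt\ell$ (Gordon). If $G$ is standard Gaussian with $q$ columns and $B$ is fixed, then $\E\|BG\|_{op}\le\sqrt q\,\|B\|_{op}+|B|$ (Chevet--Gordon). By concentration, $\E\|BG\|_{op}^2\le C(q\|B\|_{op}^2+|B|^2)$. See \cite[Chapters 7 and 8]{ver}.

\item[(F4)] Let $Q$ be uniform among the $r\times T$ matrices with orthonormal rows, with $r<T$, and let $g$ be $1$-Lipschitz. Then $\mathbb P(g(Q)\le\E g(Q)-u)\le e^{-(T-2)u^2/24}$ for $u\ge0$. This is concentration on $SO(T)$ \cite[Theorem 5.17]{meckes}, applied to the first $r$ rows.

\item[(F5)] Consider $N\ge16$ candidate means for $Y$, at mutual distances at least $u$, each of squared norm at most $\log N/(2n)$. By Fano's inequality, every estimator has mean squared error at least $u^2/8$ for one of them \cite{tsy}.
\end{enumerate}

A matrix $S$ with $\|S\|_{op}\le1$ is an average of orthogonal matrices. Hence $\Omega(SW)\le\Omega(W)$ for every convex kernel regularizer. In particular $\Omega(0)<\infty$.

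\section*{The Convex Hull Principle}

\begin{lemma}\label{lem:hull}
$B(\conv\A)=\conv B(\A)$.
\end{lemma}

\begin{proof}
The left side is convex because $|W|_A^2$ is jointly convex, so it contains the right side. Conversely, let $W\in B_A$, where $A=\sum_j\theta_jA_j$ is a convex combination of elements of $\A$. With $U=WA^\dagger$ we have $W=\sum_j\theta_jUA_j$. The numbers $t_j=|UA_j|_{A_j}$ satisfy $\sum_j\theta_jt_j^2=\tr(UAU^\top)\le1$, and so $\sum_j\theta_jt_j\le1$. Thus $W$ is a convex combination of $0$ and the matrices $UA_j/t_j\in B_{A_j}$ with $t_j>0$.
\end{proof}

The proof of Theorem~\ref{thm:hull} compares the risk with a convex function of the signal. Define
\[
\Phi(W;W^*,Z)=\tfrac12|D(W-W^*)|^2-\ip Z{D(W-W^*)}+\Omega(W),
\qquad
\V(W^*)=\E\min_W\Phi(W;W^*,Z).
\]
The function $\Phi$ is the objective of~\eqref{eq:est} minus $\frac12|Z|^2$. It is jointly convex in $(W,W^*)$, so $\V$ is convex. Comparison with $W=0$ shows that $\V$ and $\E\,\Omega(\hW)$ are finite.

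For a given signal with error $e$, put $v_i=\E|e_i|^2$ and $d_i=\E\ip{Z_i}{e_i}$. Then
\begin{equation}\label{eq:rows}
\V(W^*)=\sum_i\big(\tfrac12v_i-d_i\big)+\E\,\Omega(\hW),
\qquad 0\le d_i\le T/n .
\end{equation}
To see the bounds on $d_i$, resample row $i$ of the noise to obtain $Z'$ and $e'$. Then $2d_i=\E\ip{Z-Z'}{e-e'}$, and (F1) applies.

\begin{lemma}\label{lem:value}
$\E|e(W^*)|^2\le2\,\E|e(0)|^2+4\big(\V(W^*)-\V(0)\big)$.
\end{lemma}

\begin{proof}
Let $W^0$ be the estimate for the data $Z$. Write $e^0=e(0)=DW^0$ and $e=e(W^*)$. By (F1),
\[
\Omega(\hW)\ge\Omega(W^0)+\ip{Z-e^0}{DW^*+e-e^0}.
\]
Adding $\frac12|e|^2-\ip Ze$ to both sides gives
\[
\Phi(\hW;W^*,Z)\ge\Phi(W^0;0,Z)+\tfrac12|e-e^0|^2+\ip{Z-e^0}{DW^*}.
\]
Since $\Omega$ is even, $e^0$ is an odd function of $Z$, and the last term has mean zero. Hence $\E|e-e^0|^2\le2(\V(W^*)-\V(0))$, which implies the claim.
\end{proof}

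The next lemma is the key step. It uses both the form of $\Omega_F$ and the condition $\alpha>1$.

\begin{lemma}\label{lem:odd}
If $\Omega=\Omega_F$ and the odd rows of $W^*$ vanish, then
\[
\sum_{i\text{ odd}}d_i\le C\big(\E|e(W^*)|^2+T/n\big).
\]
\end{lemma}

\begin{proof}
Fix an integer $L$ with $L^{(\alpha-1)/2}\ge2c_0$, and write $o(l)=2l-1$. For $h=0,\dots,L-1$ we build a noise matrix $Z^h$ and a competitor $W^h$. For each $l\ge1$ with $o(Ll+h)\le n$, set
\[
Z^h_{o(l)}=Z_{o(Ll+h)},\qquad W^h_{o(l)}=\sqrt L\;\hW_{o(Ll+h)} .
\]
The even rows of $Z^h$ and $W^h$ are those of $Z$ and $\hW$. The remaining odd rows of $W^h$ are zero. Those of $Z^h$ are filled, in a fixed order, with the unused odd rows of $Z$. Thus $Z^h$ has the law of $Z$.

Let $A$ attain the minimum in $\Omega_F(\hW)$. Since $|\cdot|_A^2$ is a sum over rows, $\frac1L\sum_h|W^h|_A^2\le|\hW|_A^2$. Therefore
\[
\frac1L\sum_h\Omega_F(W^h)\le\Omega_F(\hW).
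\]

Let $\mathcal I$ be the set of odd indices $i\ge o(L)$. Each $i\in\mathcal I$ equals $o(Ll+h)$ for exactly one pair $(l,h)$, and then $L\le i/o(l)\le4L$. By~\eqref{eq:decay}, the number $\gamma_i=(\mu_{o(l)}/\mu_i)^{1/2}$ satisfies $2\sqrt L\le\gamma_i\le C$. Row $o(l)$ of $D(W^h-W^*)$ is $\sqrt L\,\gamma_ie_i$.

Now $\V(W^*)\le\frac1L\sum_h\E\,\Phi(W^h;W^*,Z^h)$. Use~\eqref{eq:rows} on the left, and cancel the even rows and the regularizer. This leaves
\[
\sum_{i\text{ odd}}\big(\tfrac12v_i-d_i\big)
\le\sum_{i\in\mathcal I}\Big(\tfrac12\gamma_i^2v_i-\frac{\gamma_i}{\sqrt L}\,d_i\Big)
\le C\sum_iv_i-2\sum_{i\in\mathcal I}d_i .
\]
Fewer than $L$ odd indices lie outside $\mathcal I$, and each has $d_i\le T/n$. Hence $\sum_{i\in\mathcal I}d_i\le C\sum_iv_i+LT/n$, and the claim follows.
\end{proof}

Let $S$ be the contraction that doubles frequencies: $(SW)_{2i}=W_i$ for $i\le n/2$, and the odd rows of $SW$ are zero.

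\begin{lemma}\label{lem:shift}
If $\Omega=\Omega_F$ and $|W^*|^2\le T$, then $\V(W^*)\le\V(SW^*)+C\big(\E|e(SW^*)|^2+T/n\big)$.
\end{lemma}

\begin{proof}
Let $\hW,e,v_i,d_i$ refer to the signal $SW^*$ and the noise $Z$. Let $Z'$ be a fixed row permutation of $Z$ with $Z'_i=Z_{2i}$ for $i\le n/2$. For the signal $W^*$ and the noise $Z'$ we use the competitor $S^\top\hW$, which satisfies $\Omega(S^\top\hW)\le\Omega(\hW)$.

Its error in a row $i\le n/2$ is $\beta_ie_{2i}$, where $\beta_i=(\mu_i/\mu_{2i})^{1/2}\in[1,C]$. Its error in the other rows is deterministic, with squared norm at most $Cn^{-\alpha}T\le CT/n$. Since $d_{2i}\ge0$,
\[
\V(W^*)\le\sum_{i\text{ even}}(Cv_i-d_i)+\frac{CT}n+\E\,\Omega(\hW)
\le\V(SW^*)+C\sum_iv_i+\sum_{i\text{ odd}}d_i+\frac{CT}n .
\]
Lemma~\ref{lem:odd} bounds the sum over odd rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Put $\rho=T(\risk(\Omega_F,\A)+1/n)$ and let $W^*\in B(\A)$. Every $S^bW^*$ lies in $B(\A)$, and $S^b=0$ once $2^b>n$. Iterating Lemma~\ref{lem:shift} gives
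\[
\V(W^*)-\V(0)\le C\rho\log n .
\]
Since $\V$ is convex, the same bound holds on $\conv B(\A)$, which equals $B(\conv\A)$ by Lemma~\ref{lem:hull}. Also $\E|e(0)|^2\le\rho$, because $0\in B(\A)$. Lemma~\ref{lem:value} completes the proof.
\end{proof}

\section*{Optimality on Convex Families}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We may assume $\A\ne\{0\}$. The set $B(\A)$ is convex and symmetric, with gauge $\|W\|=\min_{A\in\A}|W|_A$, and $\Omega_F=\|\cdot\|^2/(2\kappa)$. Put
\[
G(\delta)=\sup\{\ip Z{DW}:\|W\|\le1,\ |DW|\le\delta\},\qquad w(\delta)=(\E\,G(\delta)^2)^{1/2}.
\]
The function $w$ is positive, bounded and nondecreasing, and $w(\delta)/\delta$ is nonincreasing. Hence $w$ is continuous, and we can fix $\delta>0$ with $w(\delta)=\delta^2$. By homogeneity, for every $W$ of finite gauge,
\begin{equation}\label{eq:homog}
\ip Z{DW}\le G(\delta)\big(\|W\|+|DW|/\delta\big).
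\end{equation}

\emph{The risk is at most $5\delta^2/T$.} Take $\kappa=\delta^{-2}$ and $\|W^*\|\le1$. By (F1) and~\eqref{eq:homog},
\[
|e|^2\le G(\delta)\Big(\|\hW\|+1+\frac{|e|}\delta\Big)+\frac{\delta^2}2\big(1-\|\hW\|^2\big)
\le\frac{G(\delta)^2}{\delta^2}+G(\delta)+\frac{\delta^2}2+\frac{|e|^2}2 .
\]
Taking expectations gives $\E|e|^2\le5\delta^2$.

\emph{The width contracts at a smaller scale.} Fix an integer $L$ such that $\epsilon=L^{-\alpha/2}$ satisfies $(c_0+1)\epsilon\sqrt L\le\frac14$. Let $A\in\A$ and $W\in B_A$, with $|DW|\le\epsilon\delta$. For $0\le h<L$ define
\[
W^h_l=(\mu_{Ll+h}/\mu_l)^{1/2}\,W_{Ll+h}\quad\text{if }Ll+h\le n,
\]
and $W^h_l=0$ otherwise. Let $Z^h$ be a fixed row permutation of $Z$ with $Z^h_l=Z_{Ll+h}$ for these $l$. Let $G_h$ be $G(\delta)$ evaluated at $Z^h$.

We have $\sum_h|W^h|_A^2\le c_0^2\epsilon^2$ and $\sum_h|DW^h|^2\le\epsilon^2\delta^2$. Write $Z_{<L}$ for the rows of index less than $L$. By~\eqref{eq:homog} and Cauchy--Schwarz,
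\[
\ip Z{DW}\le\epsilon\delta|Z_{<L}|+\sum_h\ip{Z^h}{DW^h}
\le\epsilon\delta|Z_{<L}|+(c_0+1)\epsilon\Big(\sum_hG_h^2\Big)^{1/2}.
\]
It follows that $w(\epsilon\delta)\le\frac14\delta\sqrt{T/n}+\frac14\delta^2$.

\emph{A packing.} Let $\mathcal P$ be a maximal $\epsilon\delta$-separated subset of $\{DW:\|W\|\le1,\ |DW|\le\delta\}$, and let $N$ be its size. Then $G(\delta)\le\max_{X\in\mathcal P}|\ip ZX|+2G(\epsilon\delta)$. By (F2),
\[
\delta^2\le C\delta\sqrt{\log(2N)/n}+\tfrac12\delta\sqrt{T/n}+\tfrac12\delta^2 ,
\]
so $n\delta^2\le C(\log(2N)+T)$. Thus either $\delta^2\le CT/n$, or both $N\ge16$ and $\log N\ge cn\delta^2$. In the second case we apply (F5) to $\theta\mathcal P$, for a small constant $\theta$, and get $T\mm(\A)\ge c\delta^2$. In both cases $\delta^2/T\le C(\mm(\A)+1/n)$.
\end{proof}

\section*{Low-Rank Structures}

Both remaining lower bounds use an inequality that exchanges high and low frequencies. It also holds, with the same proof, for infinitely many rows.

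\begin{lemma}\label{lem:exchange}
Let $\Omega$ be a convex kernel regularizer, $U\in\partial\Omega(W)$ and $U'\in\partial\Omega(W')$. Let $J$ be a set of rows, and let $H$ have $\#J$ orthonormal columns that vanish on $J$. Then
\[
\ip{H^\top U-U_J}{W'_J-H^\top W'}+\ip{H^\top U'-U'_J}{W_J-H^\top W}\le\ip{U-U'}{W-W'} .
\]
\end{lemma}

\begin{proof}
Let $H_0$ consist of the columns of the identity indexed by $J$. The matrix $O=I-(H-H_0)(H-H_0)^\top$ is an orthogonal reflection, so $OU'\in\partial\Omega(OW')$. Subdifferentials are monotone, hence $\ip{U-OU'}{W-OW'}\ge0$. Expanding gives the claim.
\end{proof}

Suppose $W,W'$ are the estimates for data $Y,Y'$, with fits $X,X'$, and $U,U'$ are the subgradients in (F1). Then the right side of the lemma is
\begin{equation}\label{eq:quarter}
\ip{(Y-Y')-(X-X')}{X-X'}\le\tfrac14|Y-Y'|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(a)]
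We choose small constants $\eta,\delta\in(0,1)$, then a large $\Lambda\ge1$, and finally a small $a$. Below, $C_\eta$ may depend on $\eta$, and $C'$ may depend on $\eta$ and $\Lambda$. Neither depends on $a$. We assume $\log M\le c_1T$, where $c_1=\min(\eta^2/48,\delta^2/8)$.

Put $m=\lfloor am_*\rfloor$, which is positive for $n\ge n_0$, and
\[
\tau=\sqrt{mT/n},\quad p=\min(m,T),\quad q=\max(m,T),\quad\ell=\lceil p/4\rceil,\quad\bar r=\min(r,\ell).
\]
Then $\ell\le q/2$, $\bar r<T$ and $\min(r,m)/4\le\bar r\le p$.

It suffices to find $W^*\in B(\A_r)$ with $\E|e^l(W^*)|>\delta\tau$ for all $l$. Indeed, (F2) then gives $\E\min_l|e^l|\ge\delta\tau-\sqrt{2c_1T/n}\ge\delta\tau/2$, and Jensen's inequality proves the theorem. Suppose that no such $W^*$ exists.

\emph{Step 1: the signals.} Let $j=\big\lfloor\frac12\big(n/(c_0\Lambda^2m)\big)^{1/\alpha}\big\rfloor$, and consider the rows
\[
I=\{m+1,\dots,2m\},\qquad J=\{j+1,\dots,j+\bar r\}.
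\]
Since $m\le an^{1/(\alpha+1)}$, for small $a$ we have $2m\le j$, and so $j+\bar r\le2j\le n$. By~\eqref{eq:decay},
\begin{equation}\label{eq:level}
\Lambda^2m/n\le\mu_i\le C'm/n\qquad(i\in J).
\end{equation}
For an $\bar r\times T$ matrix $Q$ with orthonormal rows, let $W(Q)$ equal $\sqrt{T/\bar r}\,Q$ on $J$ and zero elsewhere. Then $W(Q)\in B(\A_r)$ and $|DW(Q)|\le C'\tau$.

\emph{Step 2: one regularizer recovers many signals.} The closed sets $\{Q:\E|e^l(W(Q))|\le\delta\tau\}$ cover all $Q$. One of them, $\mathcal G$, has uniform measure at least $1/M$. From now on we use only the corresponding regularizer. Apply (F4) to $g=\dist(\cdot,\mathcal G)$ with $u=\E g$. For uniform $Q$, this gives $\E\dist(Q,\mathcal G)\le\sqrt{48c_1}\le\eta$.

Let $\mathcal P$ be a maximal $\eta\sqrt{\bar r}$-separated subset of $\mathcal G$. It has at most $(3/\eta)^{\bar rT}$ elements. Put $\bar e=\max_{Q\in\mathcal P}|e(W(Q))|$, all errors being computed with the same noise $Z$. Using (F2) and $\bar r\le m$,
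\begin{equation}\label{eq:net}
\E\dist(Q,\mathcal P)\le2\eta\sqrt{\bar r},\qquad\E\,\bar e^2\le C_\eta\tau^2 .
\end{equation}

\emph{Step 3: a signal that resembles the noise.} Put $\nu=\sqrt{\mu_m}$ and $\zeta=\nu\sqrt{\bar rq/n}$. Since $\bar rq\le mT$, we have $\zeta\le\nu\tau$. On $I$ we have $c\nu\le\sqrt{\mu_i}\le\nu$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $(DZ)_I$. Apply (F3) to $Z_I$, and to an $\ell\times q$ submatrix of $Z_I$ or of its transpose. This gives
\[
\sqrt{\bar r}\;\E\sigma_\ell\ge c_2\zeta,\qquad\bar r\,\E\sigma_1^2\le C\zeta^2 ,
\]
where $c_2>0$ depends only on $\alpha$ and $c_0$. By rotation invariance, the right singular vectors can be taken uniformly distributed and independent of the singular values.

Form $N=\lfloor\ell/\bar r\rfloor\ge p/(8\bar r)$ disjoint groups of $\bar r$ indices from $\{1,\dots,\ell\}$, and pick one uniformly at random. Let $H$ contain its left singular vectors, extended by zero outside $I$. Let $\Sigma$ be the diagonal matrix of its singular values, and let the rows of $Q$ be its right singular vectors. Thus $H^\top DZ=\Sigma Q$.

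Fix $Q^0\in\mathcal P$, and let $Q'\in\mathcal P$ be a point nearest to $Q$. Consider the data
\[
Y=DW(Q^0)+Z,\qquad Y'=DW(Q')+Z .
\]
Let $W,W'$ be their estimates and $e,e'$ their errors. The subgradients are $U=D(Z-e)$ and $U'=D(Z-e')$. The error $e$ does not depend on the group, so the average of $|H^\top De|^2$ over the groups is at most $\nu^2|e|^2/N$. Since $\nu^2\tau^2/N\le8\zeta^2$,
\begin{equation}\label{eq:group}
\E|H^\top De|\le3\delta\zeta,\qquad\E|H^\top U|^2\le C_\eta\zeta^2 .
\end{equation}
By~\eqref{eq:level}, $|W'_J-\sqrt{T/\bar r}\,Q'|\le\sqrt T\,\bar e/(\Lambda\tau)$. As $H^\top U=\Sigma Q-H^\top De$, we obtain
\[
\frac{\ip{H^\top U}{W'_J}}{\sqrt T}\ge\sqrt{\bar r}\,\sigma_\ell-\sigma_1|Q-Q'|-|H^\top De|-\frac{|H^\top U|\,\bar e}{\Lambda\tau}.
\]
By~\eqref{eq:net}, \eqref{eq:group} and the independence of $\sigma_1$ and $Q$, the right side has mean at least $(c_2-C\eta-3\delta-C_\eta/\Lambda)\zeta$. We fix $\eta$, $\delta$ and $\Lambda$ so that
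\begin{equation}\label{eq:large}
\E\ip{H^\top U}{W'_J}\ge\tfrac12c_2\,\zeta\sqrt T .
\end{equation}

\emph{Step 4: the exchange.} Let $Y^-$ be $Y$ with the rows in $J$ negated. This operation is orthogonal and commutes with $D$. So the estimate and the subgradient for $Y^-$ are $W$ and $U$ with the same rows negated. Apply Lemma~\ref{lem:exchange} and~\eqref{eq:quarter} to $(Y,Y')$ and to $(Y^-,Y')$, and average. The terms with $U_J$ and $W_J$ cancel, leaving
\[
\ip{H^\top U}{W'_J}\le\ip{H^\top U}{H^\top W'}+\ip{H^\top U'-U'_J}{H^\top W}+\tfrac18\big(|Y-Y'|^2+|Y^--Y'|^2\big).
\]
The signals vanish on $I$, so $|H^\top W|$ and $|H^\top W'|$ are at most $C\bar e/\nu$. The other factors satisfy
\begin{gather*}
|H^\top U|,\,|H^\top U'|\le\sqrt{\bar r}\,\sigma_1+\nu\bar e,\qquad|U'_J|\le\nu(|Z_J|+\bar e),\\
|Y-Y'|,\,|Y^--Y'|\le C'\tau+2|Z_J| .
\end{gather*}
Since $\E|Z_J|^2\le\tau^2$ and $\zeta\le\nu\tau$, we conclude that $\E\ip{H^\top U}{W'_J}\le C'\tau^2$.

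Comparing with~\eqref{eq:large} gives $\zeta^2T\le C'\tau^4$, and hence
\begin{equation}\label{eq:balance}
\min(r,m)\;n\,\max(m,T)\le C'\,T\,m^{\alpha+2}.
\end{equation}
If $m\le r$, this implies $n\le C'm^{\alpha+1}$. If $r<m$, it implies both $rn\le C'm^{\alpha+2}$ and $rn/T\le C'm^{\alpha+1}$. In either case $m_*\le C'm\le C'am_*$, which is false for small $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(b)]
Here $\Omega_F=\|\cdot\|_*^2/(2\kappa)$ \cite{aep}. For any fixed $\bar W$, (F1) gives
\[
|e|^2+|D(\hW-\bar W)|^2\le|D(\bar W-W^*)|^2+2\ip Z{D(\hW-\bar W)}+\frac{\|\bar W\|_*^2-\|\hW\|_*^2}\kappa .
\]
Let $m=\lceil m_*\rceil$, and write $Z=Z'+Z''$, where $Z'$ keeps the first $m$ rows. We use
\begin{gather*}
2\ip{Z'}{D(\hW-\bar W)}\le|Z'|^2+|D(\hW-\bar W)|^2,\\
2\ip{Z''}{D\hW}\le\kappa\|DZ''\|_{op}^2+\|\hW\|_*^2/\kappa ,
\end{gather*}
and $\E\ip{Z''}{D\bar W}=0$. By (F3) and $\alpha>1$, $\E\|DZ''\|_{op}^2\le Cm^{-\alpha}(T+m)/n$. Suppose $\bar W$ has rank at most $\bar r$ and $|\bar W|^2\le T$. Then $\|\bar W\|_*^2\le\bar rT$, and optimizing $\kappa$ yields
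\[
\E|e|^2\le|D(\bar W-W^*)|^2+\frac{mT}n+C\sqrt{\frac{\bar rT(T+m)}{n\,m^\alpha}} .
\]
If $m_*<n^{1/(\alpha+1)}$, take $\bar W=W^*$ and $\bar r=r$. Otherwise let $\bar W$ keep the first $m$ rows of $W^*$, and take $\bar r=\min(m,T)$. The first term is then at most $CTm^{-\alpha}\le CmT/n$. In both cases $\bar rn(T+m)\le2Tm^{\alpha+2}$, so the last term is at most $CmT/n$.
\end{proof}

\section*{Tasks with Different Inputs}

\begin{proof}[Proof of Theorem~\ref{thm:inputs}]
Let $a,\delta$ be small constants. The constants $c,C$ in the estimates below do not depend on them. Put $m=\lfloor an^{1/(\alpha+2)}\rfloor$ and $j=\lfloor(n/m)^{1/\alpha}\rfloor$. For large $n$ we have $m\ge1$, $2m<j\le n^{2/3}$ and $\mu_j\asymp m/n$. Take $f=\sqrt{\mu_j}\varphi_j$ and $f_t=\omega_tf$, with independent uniform signs $\omega_t$. Write $e_t=\hat f_t-f_t$. It suffices to refute the inequality
\[
\sum_t\E\big(\|e_t\|_t^2+\|e_t\|_{L^2}^2\big)\le\delta^2mT/n ,
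\]
in which the expectation includes the signs. Suppose that it holds.

In the basis $(\sqrt{\mu_i}\varphi_i)$, the estimate and its subgradient have coordinates
\[
W_{it}=\ip{\hat f_t}{\varphi_i}_{L^2}/\sqrt{\mu_i},\qquad U_{it}=\sqrt{\mu_i}\,\ip{\varphi_i}{\varepsilon_t-e_t}_t .
\]
By~\eqref{eq:design}, $\sum_{m<i\le2m}\ip{\varphi_i}{e_t}_t^2\le2\|e_t\|_t^2$. We can therefore fix $i\in(m,2m]$ with $\sum_t\E\ip{\varphi_i}{e_t}_t^2\le2\delta^2T/n$. Put $\xi_t=\ip{\varphi_i}{\varepsilon_t}_t$. This is a centered Gaussian with variance between $1/(2n)$ and $2/n$.

We build a second data set by swapping $\omega_t$ with the sign of $\xi_t$. Precisely, set $\omega'_t=\operatorname{sign}\xi_t$, and obtain $\varepsilon'_t$ by multiplying the component of $\varepsilon_t$ along $\varphi_i$ by $\omega_t\omega'_t$. The swapped signs are independent, uniform and independent of the remaining randomness. Hence the two data sets are exchangeable. Moreover $\sum_t\E\|y_t-y'_t\|_t^2\le CT(\mu_j+1/n)\le CmT/n$.

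As in~\eqref{eq:quarter}, $\ip{U-U'}{W-W'}\le\frac14\sum_t\|y_t-y'_t\|_t^2$. Apply Lemma~\ref{lem:exchange} with $J=\{j\}$ and $H$ the $i$-th coordinate vector. The two terms on its left side have the same mean, so
\[
\E\ip{U_i-U_j}{W'_j-W'_i}\le CmT/n .
\]
Write $U_i-U_j=\sqrt{\mu_i}\,\xi+u$ and $W'_j-W'_i=\omega'+v$. The bound on the population error gives $\E|v|^2\le C\delta^2T$. Next, $\E|U_j|^2\le C\mu_jmT/n\le Ca\mu_iT/n$, because $m^{\alpha+2}\le an$. With the choice of $i$, this gives $\E|u|^2\le C(\delta^2+a)\mu_iT/n$.

Finally, $\E\ip\xi{\omega'}=\sum_t\E|\xi_t|\ge T/\sqrt{\pi n}$. By Cauchy--Schwarz,
\[
\E\ip{U_i-U_j}{W'_j-W'_i}\ge\big(\pi^{-1/2}-C\delta-C\sqrt a\big)\,T\sqrt{\mu_i/n}.
\]
For small $a$ and $\delta$, the two bounds imply $n\le Cm^{\alpha+2}\le Can$, a contradiction.
\end{proof}

\section*{Non-Separable Kernels}

\begin{proof}[Proof of Proposition~\ref{prop:bands}]
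Minimizing over $A_b$ in~\eqref{eq:N} leaves the regularizer $\lambda_b\|X_{I_b}\|_*$, so the bands decouple. Consider one band, with signal $X^*$, noise $Z$ and threshold $\lambda$. Suppose first that $\|Z\|_{op}\le\lambda$.

Let $\bar X$ have rank at most $h$. Write $\Delta=\widehat X-\bar X=\Delta_1+\Delta_2$, where $\Delta_2$ is obtained by projecting $\Delta$ off the row and column spaces of $\bar X$. Then $\Delta_1$ has rank at most $2h$, $|\Delta_1|\le|\Delta|$, and $\|\widehat X\|_*\ge\|\bar X\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. Strong convexity gives
\begin{align*}
|\widehat X-X^*|^2+|\Delta|^2&\le|\bar X-X^*|^2+2\lambda\big(\|\Delta\|_*+\|\bar X\|_*-\|\widehat X\|_*\big)\\
&\le|\bar X-X^*|^2+4\lambda\sqrt{2h}\,|\Delta| .
\end{align*}
Hence $|\widehat X-X^*|^2\le|\bar X-X^*|^2+8\lambda^2h$.

For general $Z$, clipping its singular values at $\lambda$ moves $\widehat X$ by at most $\sqrt T(\|Z\|_{op}-\lambda)_+$. In band $b$, by (F2) and (F3), the square of this quantity has mean at most $2Te^{-2^bT/2}/n$. The sum over $b$ is at most $C/n$.

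Let $i_b$ be the first index of $I_b$. In band $b$, obtain $\bar X$ by projecting the rows of $X^*$ on the eigenvectors of $A$ with $\mu_{i_b}a_t>\rho$. Since $|W^*|_A\le1$, the total squared approximation error is at most $\rho$. An eigenvector is used only if $\mu_1a_t>\rho$. The sum of $2^bT$ over the bands that use it is at most $T+4\#\{i:\mu_ia_t>\rho\}$. Summing over $t$ proves the first claim.

For $A\in\A_r$ we have $r(\rho)\le r$ and $N(\rho)\le Cr(T/\rho)^{1/\alpha}$. The choice $\rho=T(r/(nT))^{\alpha/(\alpha+1)}$ gives the stated rate.

For the minimax lower bound, let $r\le n^{1/(\alpha+1)}$. The set $D\,B(\A_r)$ contains every matrix with entries $\pm c/\sqrt n$ in the first $r$ rows and zeros elsewhere. Each sign is misestimated with probability bounded below, so the risk per task is at least $cr/n$. If $h=\lfloor(nT/r)^{1/(\alpha+1)}\rfloor\le n$, the same argument on the first $h$ rows and $r$ columns gives $c(r/(nT))^{\alpha/(\alpha+1)}$. If $h>n$, that term is smaller than $1/n$.
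\end{proof}

\end{document}
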